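# The Minimum Energy of Time-varying Mixing in Decentralized Federated Learning: A Square-root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication energy the busiest node must spend when decentralized federated learning (DFL) may use any time-varying sequence of symmetric, non-expansive mixing matrices. Nonnegative weights require $\Omega(|S|)$ transmissions across the boundary of every set $S$ containing at most half of the $m$ nodes. We show that once negative self-weights are allowed, the true requirement is $\sqrt{|S|}$, and that one schedule can meet it on all cuts at once. This characterizes the optimal per-node energy within a factor $O(\log^{3/2}m)$ for arbitrary transmission costs, on every connected topology under unicast and on every connected unit-disk topology under broadcast. On a square grid, halving the disagreement takes $\Omega(m)$ transmissions per node for multi-phase designs with a bounded number of phases, and $\Omega(\sqrt m)$ for any nonnegative design. Our schedule takes $O(\log^{3/2}m)$. On a cubic grid it takes $O(1)$. The same characterization holds for the communication energy that D-PSGD needs to reach stationarity and consensus on non-convex objectives.

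## I. Introduction

In *decentralized federated learning (DFL)* [2], agents train a common model by alternating local gradient steps with weighted averaging among neighbors. The weights form the *mixing matrix*, which decides both who transmits and how fast the local models come to agree. In a battery-powered network, the relevant cost is the energy of the node that spends the most.

Zhang, Nguyen, and He [1] posed the problem of minimizing this cost over time-varying mixing matrices. They split training into a few phases, draw i.i.d. matrices within each phase, and optimize a bound based on per-iteration spectral gaps. Their experiments favor two phases over one. This leaves two basic questions: *how much can time variation save, and what property of the network determines the minimum energy?*

In this work, we answer both questions up to logarithmic factors for symmetric matrices with unit row sums and spectral norm at most one. This class contains every matrix produced by the algorithms of [1]. The savings can be polynomial in the network size. They come from the coordination of consecutive matrices: each matrix in our schedule involves at most three nodes, so its own spectral gap is zero when $m>3$.

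### A. Related Works

**Mixing matrix design in DFL.** Existing designs trade a convergence parameter against communication time [3], [6] or energy [1], [4], [5]. Convergence under schedules that contract once per period was established in [7]. To our knowledge, *no earlier design has a near-optimality guarantee against all time-varying schedules on a general topology*.

**Signed weights.** Negative weights can speed up a fixed averaging matrix [8]. The closest result to ours is by Narayanan [9], who showed that convex pairwise updates need linearly many transmissions across a sparse cut, and bypassed this bound with weights of order $m$. A related scheme averages random geometric graphs with $m^{1+o(1)}$ updates [10]. Large weights amplify perturbations, including the gradient noise that DFL injects at every iteration. *Our matrices never amplify any perturbation.* Other works factor the exact averaging matrix into few topology-compliant matrices [11], [12].

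**Protocols with additional state.** Chebyshev acceleration [13] uses order $s$ transmissions per node on a grid of side $s$. Path averaging [14] and spanning-tree aggregation can reach $O(1)$ by carrying partial sums separately from the local values. These protocols change the algorithm, and our lower bounds do not apply to them. We change only the mixing matrices.

**Origins of the techniques.** The square root is the one in Grover's search [15], and our lower bound is a hybrid argument as in [16]. The link between Grover's algorithm and elastic collisions is due to Brown [17]. Our analysis borrows flow vectors from Belovs [18] and the notion of a catalyst from Belovs, Jeffery, and Yolcu [19]. Dimension two is also critical for spatial search [20]. Our layout resembles a fat-tree [21], and we embed it by Räcke's method [22] with the random partitions of [23], [24]. All our algorithms are classical.

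### B. Summary of Contributions

1) We prove a square-root cut bound for every non-expansive schedule, under both unicast and broadcast.

2) We construct a schedule that matches this bound within $O(\log^{3/2}m)$ under unicast. Under broadcast, there is an extra factor of the local independence number, which is at most 5 for unit-disk graphs.

3) We determine the optimum up to constants on paths and cubic grids, and prove polynomial separations from multi-phase and nonnegative designs.

4) We turn these results into upper and lower bounds on the communication energy of D-PSGD that match up to the same factors.

**Roadmap.** Section II formulates the problem and Section III states the characterization. Section IV builds a topology-independent schedule, which Section V deploys on the base topology. Section VI treats D-PSGD, and Section VII concludes. **Proofs are collected in the appendix.**

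## II. Background and Problem Formulation

### A. Decentralized Learning Problem and Algorithm

The base topology is a connected graph $G=(V,E)$ with $m\ge3$ nodes. Node $i$ holds an objective $F_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\frac1m\sum_iF_i$. D-PSGD [2], in the form used in [1], iterates
$$x_i^{(t+1)}=\sum_jW^{(t)}[i,j]\big(x_j^{(t)}-\eta g_j^{(t)}\big),$$
where $g_j^{(t)}$ is a stochastic gradient of $F_j$ at $x_j^{(t)}$.

A matrix $W$ is *admissible* if it is symmetric, $W\mathbf 1=\mathbf 1$, $\|W\|\le1$, and $W[i,j]=0$ for distinct non-adjacent $i,j$. Here $\|\cdot\|$ is the Euclidean or spectral norm. A *schedule* is a finite sequence of admissible matrices. It may be random, with arbitrary dependence across time, but is independent of the data.

### B. Cost Models

Link $(i,j)$ is *activated* by $W$ if $W[i,j]\ne0$, and a node is activated if one of its links is. We use the two models of [1], with arbitrary positive costs:

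- Under **unicast**, node $i$ pays $c_{ij}$ for each activation of $(i,j)$.
- Under **broadcast**, node $i$ pays $c_i$ for each iteration in which it is activated.

Let $C_i$ be the total paid by node $i$. The *energy* of a schedule is $\max_i\mathbb E[C_i]$. Computation energy is proportional to the number of iterations, which we bound in Section VI.

### C. Design Objective

Let $J=\frac1m\mathbf 1\mathbf 1^\top$, and let $P=W^{(\tau-1)}\cdots W^{(0)}$ be the product of a schedule. The schedule is *mixing* if
$$\rho(P):=\|\mathbb E[P^\top P]-J\|\le 1/4 .$$
In other words, it halves every disagreement vector in root mean square. This holds in particular if $\|P-J\|\le1/2$ always. We write $\mathrm{OPT}_u$ and $\mathrm{OPT}_b$ for the infimum energy of a mixing schedule under unicast and broadcast, respectively.

### D. Motivating Example

Let the nodes of a set $S$ hold 1 and the others hold 0. With nonnegative weights all values remain in $[0,1]$, so one link activation moves at most one unit of mass out of $S$. Non-expansiveness alone permits a value as large as $\sqrt{|S|}$, which could carry that much mass at once.

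The only signed matrix we need to create such values is the *gear*, which acts on a three-node path:
$$\Gamma=\frac13\begin{pmatrix}1&2&0\\2&-1&2\\0&2&1\end{pmatrix}.$$
Its eigenvalues are $1,\frac13,-1$, and
$$\Gamma(\mu-\nu,\ \mu+2\nu,\ \mu-\nu)=(\mu+\nu,\ \mu-2\nu,\ \mu+\nu).\tag{1}$$
This is an elastic collision between masses 1 and 2. The difficulty is to exploit it on all cuts and for all inputs, with no spare memory and no overloaded node.

## III. Energy Characterization

For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one endpoint in $S$, and define
$$\varphi(S):=\|(I-J)\mathbf 1_S\|=\sqrt{|S|(m-|S|)/m}.$$
A node set $X$ *covers* a set of links if it contains an endpoint of each. Define
$$\Phi_u:=\min_{y\in\mathbb R_{\ge0}^E}\Big\{\max_i\sum_{j:(i,j)\in E}c_{ij}y_{ij}\ :\ \sum_{e\in\delta(S)}y_e\ge\varphi(S)\ \ \forall S\Big\},$$
$$\Phi_b:=\max\Big\{\frac{\varphi(S)}{\sum_{i\in X}1/c_i}\ :\ \emptyset\ne S\subsetneq V,\ X\text{ covers }\delta(S)\Big\}.$$
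Let $\alpha$ be the *local independence number*, i.e., the largest number of pairwise non-adjacent neighbors of one node.

**Theorem III.1.** For every connected base topology and all positive costs,
$$\frac{\Phi_u}8\le\mathrm{OPT}_u\le O(\log^{3/2}m)\,\Phi_u,\qquad \frac{\Phi_b}8\le\mathrm{OPT}_b\le O(\alpha\log^{3/2}m)\,\Phi_b .$$
Each upper bound is attained by a random choice among finitely many deterministic schedules, each with length $O(m^2\sqrt{\log m})$ and $\|P-J\|\le1/2$. The hidden constants are absolute.

The lower bounds rest on the next lemma, which we will reuse for D-PSGD. For $\emptyset\ne S\subsetneq V$, let $u_S:=(I-J)\mathbf 1_S/\varphi(S)$.

**Lemma III.2.** Suppose a schedule satisfies $\mathbb E\sum_t\|(I-W^{(t)})u_S\|\ge R>0$ for every $\emptyset\ne S\subsetneq V$. Then its energy is at least $R\Phi_u/4$ under unicast and at least $R\Phi_b/4$ under broadcast.

**Remark:** Some dependence on $\alpha$ is necessary. On a star with unit costs, $\Phi_b\le\sqrt m$. However, each $I-W^{(t)}$ is positive semidefinite with trace at most 4, and telescoping gives $\operatorname{tr}(I-P)\le\sum_t\operatorname{tr}(I-W^{(t)})$. Mixing requires $\mathbb E\operatorname{tr}(I-P)\ge(m-1)/2$, so $\mathrm{OPT}_b\ge(m-1)/8$.

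## IV. Design Framework

We first ignore the base topology. An *operation* applies either $\Gamma$ to three nodes, or the pair update
$$A_\theta=\begin{pmatrix}1-\theta&\theta\\\theta&1-\theta\end{pmatrix},\qquad\theta\in[0,1],$$
to two nodes. The update $A_1$ is a *swap*. An operation *crosses* $S$ if it involves nodes both inside and outside $S$.

### A. A Related Sub-problem

We need a *junction* that negates $q$ values whenever they sum to zero. The gear is lossless only when its outer inputs are equal, so it cannot do this directly. It suffices to replicate the inputs and add a *catalyst*: auxiliary values that are returned unchanged.

**Lemma IV.1.** For each $q\ge2$, there are positive integers $N,N'$, a linear map $\chi:\mathbb R^q\to\mathbb R^{N'}$, and a product $M$ of swaps and gears on $qN+N'$ coordinates such that
$$M\big(z\otimes\mathbf 1_N,\ \chi(z)\big)=\big(-z\otimes\mathbf 1_N,\ \chi(z)\big)\qquad\text{whenever }\textstyle\sum_kz_k=0.$$

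The catalyst is never prepared by the algorithm. It serves only as a test vector in the analysis.

### B. Algorithm Design

Fix integers $r\ge2$ and $b\ge2r$, and take $M,N,N'$ from Lemma IV.1 with $q=b+r$. Partition $V$ into $b^h$ *blocks* with sizes in $[B_0,B_1]$, where $B_0:=(q+3r)N+3N'$. Regard the blocks as the leaves of a complete $b$-ary tree of height $h$. The *cluster* $V_v$ of a tree vertex $v$ is the union of the blocks below it.

**Tokens.** A *token* is a logical coordinate, and a *register* is a group of $N$ tokens. Each tree vertex owns $r$ registers, numbered $0,\dots,r-1$. Each internal vertex also owns $N'$ catalyst tokens. The tokens of the leaves are called *ports*.

**Firings.** In one *sweep*, an internal vertex $v$ of height $j$ fires $r^j$ times. Firing $(v,k)$, for $0\le k<r^j$, applies $M$ to:

- register $k\bmod r$ of each child of $v$;
- all $r$ registers of $v$;
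- the catalyst tokens of $v$.

A sweep executes the firings of the root in order. Whenever $r$ divides $k$, firing $(v,k)$ is immediately preceded, recursively, by firing $k/r$ of each internal child of $v$.

**Sites.** We spread the firings over different blocks. Address the blocks below $v$ by words in $\{0,\dots,b-1\}^j$, read downward from $v$. If $k$ has base-$r$ digits $k_j,\dots,k_1$, the *site* of $(v,k)$ is the block
$$(r+k_j,\ k_{j-1},\dots,k_1).$$
A block is the site of at most one firing, because the lowest digit of its full address that is at least $r$ identifies $j$. For a leaf $v$, we define the site of $(v,0)$ to be $v$ itself.

**Placement.** Each token of $v$ has a *home* node in the site of $(v,0)$. For each firing in which it participates, it also has a *slot* node in the site of that firing. Each port has an *anchor* node in its own block. The value of $B_0$ allows all homes, slots, and anchors to be distinct.

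Just before a firing, each participating token is swapped from its current position into its slot. We call this swap a *move*. At the end of the sweep, all moves are undone in reverse order. Different tokens use disjoint positions, so the sweep applies the logical firings to the values stored at the homes and leaves all other values unchanged.

Let
$$\Lambda:=\sum_{j=0}^h(b/r^2)^j,\qquad\kappa:=\big\lceil2C_0\sqrt{B_1\Lambda}\,\big\rceil,$$
where $C_0=C_0(b,r)\ge1$ is the constant in (3) of the appendix.

> **Algorithm 1: Gear-train Mixing**
>
> Repeat $32B_1$ times:
> 1. In every block, replace all values by their mean, using pair updates.
> 2. Repeat $\kappa$ times: perform one sweep, then apply $A_{1/\kappa}$ to every port and its anchor.

### C. Performance Analysis

**Theorem IV.2.** The product $P$ of Algorithm 1 satisfies $\|P-J\|\le1/2$. Every node takes part in $O(\sqrt\Lambda)$ operations, and every cluster of height $j$ is crossed by $O(r^j\sqrt\Lambda)$ operations. The constants depend only on $b,r,B_1$.

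The choice $b=r^2$ gives the square-root law at all scales.

**Corollary IV.3.** For every linear order on $V$, there is a sequence of $O(m\sqrt{\log m})$ operations with $\|P-J\|\le1/2$ in which each interval $S$ is crossed $O(\varphi(S)\sqrt{\log m})$ times.

## V. Deployment on the Base Topology

### A. General Base Topology

**Lemma V.1.** Let $H$ be a tree in $G$ containing the nodes of an operation. The operation equals a product of admissible matrices that activate only links of $H$, each at most 13 times.

It remains to choose the order in Corollary IV.3 and a tree for each operation. Given prices on the nodes' energy, we order the nodes by a random hierarchical partition of the induced metric and route along shortest paths. The minimax theorem then yields one distribution that is good for every node. Appendix E gives this argument and completes the proof of Theorem III.1.

### B. Case Studies for Grids

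Following [1], call a schedule *$K$-phase* if its matrices are independent, and are identically distributed within each of $K$ fixed intervals that partition time.

**Theorem V.2.** With unit costs, under either cost model, the minimum energy of a mixing schedule obeys the following bounds.

| Base topology | $K$-phase schedules | Nonnegative schedules | All schedules |
|---|---|---|---|
| Path | $\Omega(m^2/K)$ | $\Omega(m)$ | $\Theta(\sqrt m)$ |
| Square grid | $\Omega(m/K)$ | $\Omega(\sqrt m)$ | $O(\log^{3/2}m)$ |
| Cubic grid | $\Omega(m^{2/3}/K)$ | $\Omega(m^{1/3})$ | $\Theta(1)$ |

The nonnegative column follows the mass-transport argument of [9] and is included for comparison.

## VI. Convergence Analysis

We consider the instances that satisfy the following assumptions.

1. Each $F_i$ is $L$-smooth. All nodes start at the same point $x^{(0)}$, with $F(x^{(0)})-\inf F\le f_0$.
2. Given the past, the stochastic gradients are unbiased, independent across nodes, and have variance at most $\sigma^2$.
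3. $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.

These correspond to the case $M_1=0$, $M_2=1$ in [1]. Let $\bar x^{(t)}$ be the average model and $\Xi_t:=\frac1m\sum_i\mathbb E\|x_i^{(t)}-\bar x^{(t)}\|^2$. We require both stationarity and consensus:
$$\frac1T\sum_{t=0}^{T-1}\Big(\mathbb E\|\nabla F(\bar x^{(t)})\|^2+L^2\Xi_t\Big)\le\epsilon.\tag{2}$$
Set $R_\epsilon:=Lf_0\zeta/\epsilon^{3/2}$.

**Theorem VI.1.** Let $0<\epsilon\le\min\{\zeta^2,Lf_0\}$. Suppose a schedule has energy $D$, length at most $\tau_0$, and $\|P-J\|\le1/2$ always. By repeating it with idle iterations in between, D-PSGD with a suitable learning rate achieves (2) with energy $O(DR_\epsilon)$ and
$$T=O\Big(\frac{Lf_0\sigma^2}{m\epsilon^2}+\frac{Lf_0(\zeta\tau_0+\sigma^2/\zeta)}{\epsilon^{3/2}}\Big).$$

The first term is that of centralized minibatch SGD. For $\sigma>0$ and small $\epsilon$, the communication savings therefore leave the order of the computation energy unchanged.

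**Theorem VI.2.** There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c\min\{\zeta^2,\ Lf_0,\ \sigma^4/(m^2\zeta^2)\}$. Suppose a learning rate $\eta$, a horizon $T$, and a schedule achieve (2) on every instance satisfying assumptions 1–3. Then the energy is at least $c\,\Phi_uR_\epsilon$ under unicast and at least $c\,\Phi_bR_\epsilon$ under broadcast.

In this regime, Theorems III.1, VI.1, and VI.2 show that the optimal communication energy of D-PSGD is
$$\Phi\cdot\frac{Lf_0\zeta}{\epsilon^{3/2}},\qquad\Phi\in\{\Phi_u,\Phi_b\},$$
up to the factors in Theorem III.1. With unit costs, a cubic grid is as energy-efficient as a clique up to a constant factor.

**Remark 1:** The criterion in [1] omits the consensus term of (2). Our upper bound applies to that criterion too, whereas our lower bound uses the consensus term.

**Remark 2:** The randomized objective in [1] is $\mathbb E[\max_iC_i]$, for which our lower bounds remain valid. For the upper bound, use each deterministic schedule of Theorem III.1 in its share of the periods, rounded up. The resulting design is deterministic, and its extra energy is independent of $\epsilon$.

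## VII. Conclusion

The minimum energy of non-expansive mixing is governed by a square-root cut condition. Pair updates and a single $3\times3$ signed matrix attain it up to logarithmic factors. The result is asymptotic: the constants are large, the schedule requires knowledge of the topology, and we have not evaluated it experimentally. It remains open whether the logarithmic factor is necessary, and what determines the broadcast optimum when $\alpha$ is large.

## References

[1] X. Zhang, T. Nguyen, and T. He, "Time-varying mixing matrix design for energy-efficient decentralized federated learning," arXiv:2512.24069.

[2] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms?" *NeurIPS*, 2017.

[3] J. Wang, A. K. Sahu, G. Joshi, and S. Kar, "MATCHA: A matching-based link scheduling strategy to speed up distributed optimization," *IEEE Trans. Signal Process.*, 2022.

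[4] C.-C. Chiu, X. Zhang, T. He, S. Wang, and A. Swami, "Laplacian matrix sampling for communication-efficient decentralized learning," *IEEE JSAC*, 2023.

[5] X. Zhang, C.-C. Chiu, and T. He, "Energy-efficient decentralized learning via graph sparsification," *ICASSP*, 2024.

[6] T. Nguyen and T. He, "Optimizing stochastic gradient push under broadcast communications," arXiv:2604.15549.

[7] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," *ICML*, 2020.

[8] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, 2004.

[9] H. Narayanan, "Distributed averaging in the presence of a sparse cut," arXiv:0803.3642.

[10] H. Narayanan, "Geographic gossip on geometric random graphs via affine combinations," *PODC*, 2007.

[11] C.-K. Ko, *On Matrix Factorization and Scheduling for Finite-time Average-consensus*, Ph.D. thesis, Caltech, 2010.

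[12] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, 2014.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[14] F. Bénézit, A. G. Dimakis, P. Thiran, and M. Vetterli, "Order-optimal consensus through randomized path averaging," *IEEE Trans. Inf. Theory*, 2010.

[15] L. K. Grover, "A fast quantum mechanical algorithm for database search," *STOC*, 1996.

[16] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, 1997.

[17] A. R. Brown, "Playing pool with $|\psi\rangle$: From bouncing billiards to quantum search," *Quantum*, 2020.

[18] A. Belovs, "Quantum walks and electric networks," arXiv:1302.3143.

[19] A. Belovs, S. Jeffery, and D. Yolcu, "Taming quantum time complexity," *Quantum*, 2024.

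[20] S. Aaronson and A. Ambainis, "Quantum search of spatial regions," *Theory of Computing*, 2005.

[21] C. E. Leiserson, "Fat-trees: Universal networks for hardware-efficient supercomputing," *IEEE Trans. Comput.*, 1985.

[22] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *STOC*, 2008.

[23] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.

[24] M. Mendel and A. Naor, "Ramsey partitions and proximity data structures," *J. Eur. Math. Soc.*, 2007.

## Appendix

### A. Proofs of Lemma III.2 and the Lower Bounds in Theorem III.1

Let $W$ be admissible and $\mathcal L=I-W$. Then $0\preceq\mathcal L\preceq2I$, so $|x|_{\mathcal L}:=\sqrt{x^\top\mathcal Lx}$ is a seminorm with $|x|_{\mathcal L}\le\sqrt2\|x\|$ and $\|\mathcal Lx\|\le\sqrt2|x|_{\mathcal L}$.

Suppose $X$ covers the activated links of $\delta(S)$. Put $S'=S\setminus X$ and $S''=V\setminus(S\cup X)$. No activated link joins $S'$ to $S''$, so $\mathbf 1_{S'}^\top\mathcal L\mathbf 1_{S''}=0$. Since $\mathcal L\mathbf 1=0$,
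$$|\mathbf 1_{S'}|_{\mathcal L}^2+|\mathbf 1_{S''}|_{\mathcal L}^2=|\mathbf 1-\mathbf 1_X|_{\mathcal L}^2=|\mathbf 1_X|_{\mathcal L}^2\le2|X|.$$
Hence $|\mathbf 1_S|_{\mathcal L}\le|\mathbf 1_{S'}|_{\mathcal L}+|\mathbf 1_{S\cap X}|_{\mathcal L}\le2\sqrt{2|X|}$, and
$$\varphi(S)\|(I-W)u_S\|=\|\mathcal L\mathbf 1_S\|\le4\sqrt{|X|}\le4|X|.$$

Under unicast, apply this at each iteration with one endpoint of each activated link of $\delta(S)$. If $n_e$ is the expected number of activations of $e$, we get $R\varphi(S)\le4\sum_{e\in\delta(S)}n_e$. Thus $y=4n/R$ is feasible in the definition of $\Phi_u$.

Under broadcast, fix a cover $X$ of $\delta(S)$, and apply the inequality at each iteration to the activated nodes of $X$. This gives $R\varphi(S)\le4\sum_{i\in X}\mathbb E[C_i]/c_i$. Lemma III.2 follows.

For a mixing schedule, $\mathbb E\|Pu_S\|\le1/2$. The identity
$$I-P=\sum_tW^{(\tau-1)}\cdots W^{(t+1)}(I-W^{(t)})$$
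gives $\frac12\le\mathbb E\|(I-P)u_S\|\le\mathbb E\sum_t\|(I-W^{(t)})u_S\|$. Apply the lemma with $R=1/2$. ∎

### B. Proof of Lemma IV.1

Let $\mathcal F$ be the $\mathbb Q$-vector space of rational linear forms on the hyperplane $\{\sum_kz_k=0\}$. We work with finite rational combinations of formal symbols $[\mu]$, $\mu\in\mathcal F$. Define
$$g(\mu,\nu):=\big([\mu+2\nu]+2[\mu-\nu]\big)-\big([\mu-2\nu]+2[\mu+\nu]\big),\qquad\mathsf t:=\sum_k\big([z_k]-[-z_k]\big).$$
By (1), $g(\mu,\nu)$ is the input multiset of a gear minus its output multiset.

We claim that $\mathsf t$ lies in the span of the $g(\mu,\nu)$. By duality, it suffices to show that any $\psi:\mathcal F\to\mathbb Q$ whose linear extension vanishes on all $g(\mu,\nu)$ also vanishes on $\mathsf t$. Direct expansion gives
$$g(\mu+\nu,\nu)+2g(\mu,\nu)+g(\mu-\nu,\nu)=[\mu+3\nu]-3[\mu+\nu]+3[\mu-\nu]-[\mu-3\nu].$$
Thus $\psi$ has zero third differences along every arithmetic progression. For each $n$, the function $s\mapsto\psi(\mu+s\nu)$ therefore agrees on $\frac1n\mathbb Z$ with a polynomial of degree at most two. These polynomials agree on $\mathbb Z$, so they coincide. Hence $\psi$ has degree at most two on every rational line.

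Lagrange interpolation in each coordinate shows that $\psi$ is a polynomial on $\mathcal F$. Restricting to lines through the origin shows that its homogeneous parts of degree above two vanish. Consequently $\psi(\mu)-\psi(-\mu)$ is linear in $\mu$. Since $\sum_kz_k=0$, we get $\psi(\mathsf t)=0$, which proves the claim.

Clearing denominators and using $g(\mu,-\nu)=-g(\mu,\nu)$, we obtain $N\mathsf t=\sum_{i=1}^ng(\mu_i,\nu_i)$ for some positive integers $N,n$, with repetitions and zero terms allowed. Let $\mathsf{In}$ and $\mathsf{Out}$ be the lists of the $3n$ inputs and $3n$ outputs of these gears. Then, as multisets of forms,
$$N\sum_k[z_k]+\mathsf{Out}=N\sum_k[-z_k]+\mathsf{In}.$$
Set $N'=3n$ and let $\chi(z)$ be the list $\mathsf{Out}$ evaluated at $z$, extended linearly to $\mathbb R^q$. A fixed permutation, which is a product of swaps, maps $(z\otimes\mathbf 1_N,\mathsf{Out})$ to $(-z\otimes\mathbf 1_N,\mathsf{In})$. The $n$ gears then turn $\mathsf{In}$ into $\mathsf{Out}$. ∎

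### C. Proof of Theorem IV.2

**Block averaging.** In a block with nodes $1,\dots,n$, apply $A_{(k-1)/k}$ to $(k-1,k)$ for $k=2,\dots,n$. After step $k$, node $k$ holds the mean of the first $k$ original values. Thus node $n$ ends with the block mean, and we recurse on the other nodes. Step 1 therefore takes $O(1)$ operations per block. If $h=0$, it already achieves exact consensus, so assume $h\ge1$.

**Counting operations.** In one sweep, a node takes part in at most one junction and at most four moves, counting their reversals. This gives $O(\kappa)=O(\sqrt\Lambda)$ operations per node overall.

Attach each slot to its firing $(v,k)$, and each home of a token of $v$ to $(v,0)$. Each pair $(v,k)$ has $O(1)$ attached positions. A move joins positions whose tree vertices are equal or adjacent.

Only moves can cross a cluster $V_u$ of height $j$. Let the inner end of such a move be attached to $(v,k)$. Then $v$ is $u$, an ancestor of $u$, or a descendant of $u$. It cannot be a proper descendant, since the other end would then lie in $V_u$ too. There are $r^j$ pairs with $v=u$. If $v$ is a proper ancestor, the lowest $j$ digits of the site are all below $r$. Only $r^j$ blocks of $V_u$ have this property, and each hosts at most one firing. So $O(r^j)$ moves cross $V_u$ per sweep, as required.

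**A test vector for the sweep.** Let $\xi$ assign real numbers with sum zero to the leaves. For a vertex $v$ of height $j$, put
$$\omega_v:=r^{-j}\sum_{\text{leaves }i\text{ below }v}\xi_i .$$
Then $\omega_{\rm root}=0$, and the children $v_1,\dots,v_b$ of $v$ satisfy $\sum_l\omega_{v_l}=r\omega_v$. Hence
$$z_v:=(\omega_{v_1},\dots,\omega_{v_b},\underbrace{-\omega_v,\dots,-\omega_v}_{r})$$
has sum zero. Consider the state in which the ports of leaf $i$ hold $\xi_i$, the registers of each internal $v$ hold $-\omega_v$, and its catalyst holds $\chi(z_v)$. All other nodes hold zero.

By induction over the firings, every firing of $v$ sees the input $(z_v\otimes\mathbf 1_N,\chi(z_v))$. Indeed, by Lemma IV.1, such a firing preserves the catalyst, sets all registers of $v$ to $+\omega_v$, and sets one register of each child $v_l$ to $-\omega_{v_l}$. After each firing of a non-root $v$, its parent fires exactly $r$ times before $v$ fires again or the sweep ends. These firings use each register of $v$ once and return it to $-\omega_v$. The root's registers remain zero, and each leaf register is used exactly once.

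The sweep therefore negates the ports and restores everything else. By Cauchy–Schwarz, the vertices of height $j$ satisfy $\sum_v\omega_v^2\le(b/r^2)^j\|\xi\|^2$.

Write a state as $(a,p,o)$, listing anchors, ports, and other nodes. A sweep acts on $(p,o)$ by a matrix $U$ with $\|U\|\le1$. For $\xi\ne0$, let $e$ be the unit vector proportional to $\xi\otimes\mathbf 1_{rN}$. We have shown that there is a vector $w$ with
$$U(e,w)=(-e,w),\qquad\|w\|\le C_0\sqrt\Lambda,\tag{3}$$
where $C_0\ge1$ depends only on $b,r$. If $\|U\|\le1$, $Ux=x'$, and $\|x\|=\|x'\|$, then $\|U^\top x'-x\|^2\le0$. Hence
$$U^\top(-e,w)=(e,w).\tag{4}$$

**Contraction.** Let $x\perp\mathbf 1$ be a unit vector that is constant on blocks, with value $s_i$ on block $i$. Take $\xi_i=s_i-\bar s$, where $\bar s$ is the unweighted mean of the $s_i$. Then $1\le\|x-\bar s\mathbf 1\|^2\le B_1\|\xi\|^2$. Writing $x=(a^0,p^0,o^0)$, we have $p^0=a^0$ and
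$$\langle e,a^0\rangle=\sqrt{rN}\,\|\xi\|\ge\gamma:=B_1^{-1/2}.$$

Round $k$ of Step 2 computes
$$(\tilde p^k,o^k)=U(p^{k-1},o^{k-1}),\qquad\Delta^k=\tilde p^k-a^{k-1},$$
$$a^k=a^{k-1}+\Delta^k/\kappa,\qquad p^k=\tilde p^k-\Delta^k/\kappa .$$
The pair updates decrease the squared norm by $\frac2\kappa(1-\frac1\kappa)\|\Delta^k\|^2\ge\|\Delta^k\|^2/\kappa$, and sweeps do not increase it. Let $\beta^2$, with $\beta\ge0$, be the total decrease during Step 2. Cauchy–Schwarz gives
$$\frac1\kappa\sum_{k=1}^\kappa\|\Delta^k\|\le\beta,\qquad\text{and hence}\qquad\|a^k-a^0\|\le\beta\quad\text{for all }k.$$
With $\Delta^0:=0$, we have $\tilde p^k=a^{k-1}+\Delta^k$ and $p^{k-1}=a^{k-1}+(1-2/\kappa)\Delta^{k-1}$. Therefore
$$\frac1\kappa\sum_{k=1}^\kappa\langle e,\ p^{k-1}+\tilde p^k\rangle\ge2\gamma-4\beta .$$

On the other hand, (4) gives $\langle e,p^{k-1}+\tilde p^k\rangle=\langle w,o^k-o^{k-1}\rangle$. The same average thus telescopes to at most $2\|w\|/\kappa\le\gamma$. It follows that $\beta\ge\gamma/4$.

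Step 1 is non-expansive and produces a block-constant vector, and all operations preserve $\mathbf 1^\perp$. Each outer repetition therefore multiplies the squared norm of any vector in $\mathbf 1^\perp$ by at most $1-1/(16B_1)$. After $32B_1$ repetitions, the factor is at most $\exp(-2)<1/4$. ∎

### D. Proofs of Corollary IV.3 and Lemma V.1

*Corollary IV.3.* Take $(b,r)=(4,2)$. If $m<B_0$, average $V$ as a single block. Otherwise, let $h$ be maximal with $4^hB_0\le m$, and cut the order into $4^h$ consecutive blocks of nearly equal size. We may take $B_1=4B_0$, and $\Lambda=h+1=O(\log m)$.

An interval of $n$ nodes is a disjoint union of $O(1)$ single nodes and at most $2b$ clusters of each height $j$ with $b^j\le n$. An operation crossing the interval crosses one of these pieces. By Theorem IV.2, the number of such operations is
$$O\Big(\sqrt\Lambda\sum_{j:\,b^j\le n}r^j\Big),\tag{5}$$
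which is $O(\sqrt{n\log m})$. The complement consists of at most two intervals, so the bound also holds with $m-n$ in place of $n$. Finally, $\min\{n,m-n\}\le2\varphi(S)^2$. ∎

*Lemma V.1.* If the operation has $k\in\{2,3\}$ nodes, then $H$ contains a path on $k$ nodes. At most three transpositions of nodes of $H$ bring the operands onto this path in the required order. Apply the operation there and undo the transpositions. A transposition is a product of adjacent swaps along a path of $H$ that uses each link at most twice. Each link is thus activated at most $6+1+6$ times. ∎

### E. Proof of the Upper Bounds in Theorem III.1

A partition *splits* a set if no single part contains it. We use the following result, in which $\mathcal B(i,t)$ denotes a closed ball.

**Lemma A.1 ([24, Lemma 3.1]).** For every finite metric space and $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ such that, for all points $i$ and $0<t\le\Delta/8$,
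$$\Pr[\mathcal B(i,t)\text{ is not split}]\ge\Big(\frac{|\mathcal B(i,\Delta/8)|}{|\mathcal B(i,\Delta)|}\Big)^{16t/\Delta}.$$

**Reduction to prices.** Consider the schedules obtained from Corollary IV.3 and Lemma V.1 by all choices of the order and the trees. This family is finite. Each member has length $O(m^2\sqrt{\log m})$ and satisfies $\|P-J\|\le1/2$. By the minimax theorem, it suffices to find, for each probability vector $\lambda$ on $V$, a member for which $\sum_i\lambda_iC_i$ obeys the claimed bound. By continuity, we may assume that all $\lambda_i>0$.

Under broadcast, set $c_{ij}:=c_i$. Give link $(i,j)$ the length $\ell_{ij}=\lambda_ic_{ij}+\lambda_jc_{ji}$, and equip $V$ with the shortest-path metric. In both models, $\sum_i\lambda_iC_i$ is at most the total length of all link activations.

**A hierarchy of partitions.** For $k\in\mathbb Z$, draw $\mathcal Q_k$ from Lemma A.1 with $\Delta=2^k$, taking $\mathcal Q_k=\{V\}$ when $2^k\ge\operatorname{diam}V$. Let $\mathcal P_k$ be the common refinement of all $\mathcal Q_j$ with $j\ge k$. For $2^j\ge8t$, the probability that $\mathcal Q_j$ splits $\mathcal B(i,t)$ is at most
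$$\frac{16t}{2^j}\ln\frac{|\mathcal B(i,2^j)|}{|\mathcal B(i,2^{j-3})|}.$$
These logarithms sum to at most $3\ln m$, and $\sum_{2^j<8t}2^j\le16t$. Hence
$$\sum_k2^k\Pr[\mathcal P_k\text{ splits }\mathcal B(i,t)]\le\sum_j2^{j+1}\Pr[\mathcal Q_j\text{ splits }\mathcal B(i,t)]\le32t(1+3\ln m).\tag{6}$$

The partitions $\mathcal P_k$ are nested, so we can order $V$ to make all their parts intervals. Apply Corollary IV.3 to this order. Route an operation with node set $Z$ on a tree of length at most $2\operatorname{diam}Z$. Since $\mathcal P_k$ splits $Z$ whenever $2^k<\operatorname{diam}Z$,
$$\operatorname{diam}Z\le\sum_k2^k\,\mathbb 1[\mathcal P_k\text{ splits }Z].$$
An operation split by $\mathcal P_k$ crosses one of its parts. Therefore
$$\sum_i\lambda_iC_i\le O(\sqrt{\log m})\sum_k2^k\sum_{S\in\mathcal P_k}\varphi(S).\tag{7}$$

**Unicast.** Let $y$ attain $\Phi_u$. Then $\sum_{S\in\mathcal P_k}\varphi(S)\le2\sum_ey_e\mathbb 1[\mathcal P_k\text{ splits }e]$. Both endpoints of $(i,j)$ lie in $\mathcal B(i,\ell_{ij})$. By (6), the expectation of (7) is at most
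$$O(\log^{3/2}m)\sum_ey_e\ell_e=O(\log^{3/2}m)\sum_i\lambda_i\sum_jc_{ij}y_{ij}\le O(\log^{3/2}m)\,\Phi_u .$$

**Broadcast.** Let $X_k$ be the set of nodes $i$ for which $\mathcal P_k$ splits $\mathcal B(i,2\lambda_ic_i)$. If a link is split, its endpoint with the larger value of $\lambda_ic_i$ lies in $X_k$. Hence, for $S\in\mathcal P_k$, the set
$$X_S:=(X_k\cap S)\cup\{i\in X_k:\ i\text{ has a neighbor in }S\setminus X_k\}$$
covers $\delta(S)$. Nodes outside $X_k$ that lie in different parts are non-adjacent. Each $i$ thus belongs to at most $1+\alpha$ of the sets $X_S$, and
$$\sum_{S\in\mathcal P_k}\varphi(S)\le(1+\alpha)\Phi_b\sum_{i\in X_k}\frac1{c_i}.$$
By (6) with $t=2\lambda_ic_i$, the expectation of (7) is at most $O(\alpha\log^{3/2}m)\,\Phi_b\sum_i\lambda_i$.

In each model, some realization is no worse than the expectation. This completes the proof. ∎

### F. Proof of Theorem V.2

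Let the grid have dimension $k\le3$ and side $s$, so $m=s^k$. In a schedule of energy $D$, each link is activated at most $D$ times in expectation.

**$K$-phase schedules.** Let $f$ be the first coordinate, centered and scaled to unit norm. Across any link, $(f_i-f_j)^2=O(1/(ms^2))$. Since $|W[i,j]|\le1$,
$$\sum_t\mathbb E\,f^\top(I-W^{(t)})f=\sum_t\mathbb E\sum_{(i,j)\in E}W^{(t)}[i,j](f_i-f_j)^2=O(D/s^2).$$
Let phase $l$ have length $\tau_l$ and mean matrix $\overline W_l$. By independence, $\mathbb EP$ is the product of the $\overline W_l^{\tau_l}$. For $x\in[-1,1]$, we have $(1-x^\tau)^2\le2\tau(1-x)$. Telescoping and Cauchy–Schwarz give
$$\frac12\le\|f-\mathbb E[P]f\|\le\sum_{l=1}^K\sqrt{2\tau_l\,f^\top(I-\overline W_l)f}=O\big(\sqrt{KD/s^2}\big).$$
Thus $D=\Omega(s^2/K)$.

**Nonnegative schedules.** Starting from $\mathbf 1_S$, all values remain in $[0,1]$. Each link activation in $\delta(S)$ changes the sum over $S$ by at most one. The total decrease is $\varphi(S)^2(1-\langle u_S,Pu_S\rangle)$, whose expectation is at least $\varphi(S)^2/2$. A middle coordinate cut has $m/s$ links and $\varphi(S)^2=\Omega(m)$, so $D=\Omega(s)$.

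For the last column, it suffices to prove the upper bounds under unicast and the lower bounds under broadcast. Bounded $m$ is handled by block averaging.

**Path.** The middle link gives $\Phi_b=\Omega(\sqrt m)$. For the upper bound, use $(b,r)=(8,2)$ with consecutive blocks of bounded size. Then $\Lambda=O(2^h)=O(m^{1/3})$. Route each operation on the shortest subpath containing its nodes. A link is used only by operations crossing the corresponding prefix. By (5), there are $O(m^{1/6}m^{1/3})=O(\sqrt m)$ of them.

**Square grid.** We show that $|\delta(S)|\ge\varphi(S)$. Call a row or column *mixed* if it meets both $S$ and its complement. There are at most $|\delta(S)|$ mixed lines. If one line lies inside $S$ and another lies outside, they are parallel, and all $s$ perpendicular lines are mixed. Otherwise, either $S$ or its complement contains no full line. That set lies within the mixed rows and the mixed columns, so its size is at most $|\delta(S)|^2$. In both cases the claim holds. Thus $y\equiv1$ is feasible, $\Phi_u\le4$, and Theorem III.1 applies.

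**Cubic grid.** A singleton gives $\Phi_b=\Omega(1)$. For the upper bound, use $(b,r)=(8,3)$, so that $\Lambda\le9$. Let $h$ be maximal with $2^h\lceil B_0^{1/3}\rceil\le s$. Cut each axis into $2^h$ nearly equal intervals and use the resulting octree. A cluster of height $j$ is a box with sides $\Theta(2^j)$, and is crossed by $O(3^j)$ operations.

For each operation, choose an independent uniform node in every cluster on the way from its blocks up to their least common cluster. Connect each operand to the chosen node of its block by a path within that block. This contributes $O(1)$ activations per link in total. Connect the chosen node of each cluster to that of its parent by correcting the three coordinates in order. Apply Lemma V.1 to a spanning tree of the union of these paths.

A path from height $j$ to height $j+1$ stays inside the parent box. It uses a given link with probability $O(4^{-j})$, because this event fixes two independent coordinates of its endpoints. Such a path is needed only if the operation crosses the child cluster. Each link lies in at most one box of each height, so its expected number of activations is $O\big(\sum_j(3/4)^j\big)=O(1)$. ∎

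### G. Proof of Theorem VI.1

The argument follows the usual analysis of periodic mixing [7]. We include it because our matrices are signed. Set
$$\tau=\Big\lceil\max\Big\{\tau_0,\ \frac{\sigma^2}{\zeta^2},\ \frac{\sigma^2}{m\zeta\sqrt\epsilon}\Big\}\Big\rceil,\qquad\eta=\frac{\sqrt\epsilon}{48L\zeta\tau},\qquad T=\tau\lceil192R_\epsilon\rceil .$$
Each period consists of the schedule, padded with identity matrices to length $\tau$. Since $R_\epsilon\ge1$, the stated bounds on the energy and on $T$ hold. To verify (2), condition on all mixing matrices.

Any $n$ consecutive iterations contain at least $n/\tau-2$ full periods. Hence
$$\|W^{(t-1)}\cdots W^{(s)}-J\|\le\beta_{t-s},\qquad\beta_n:=4\cdot2^{-n/\tau},$$
where $\sum_{n\ge1}\beta_n\le6\tau$ and $\sum_{n\ge1}\beta_n^2\le12\tau$. Stack the models and stochastic gradients as the rows of $X^{(t)}$ and $G^{(t)}$. Then
$$(I-J)X^{(t)}=-\eta\sum_{s<t}\big(W^{(t-1)}\cdots W^{(s)}-J\big)(I-J)G^{(s)}.$$

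Split $G^{(s)}$ into exact gradients and noise. After multiplication by $I-J$, the exact part has expected squared Frobenius norm at most $2m(L^2\Xi_s+\zeta^2)$. The noise terms are martingale differences. Using Cauchy–Schwarz for the former and orthogonality for the latter,
$$\Xi_t\le24\eta^2\tau\sum_{s<t}\beta_{t-s}(L^2\Xi_s+\zeta^2)+24\eta^2\tau\sigma^2 .$$
Let $\overline\Xi$ be the average of $\Xi_t$ over $t<T$. Then $\overline\Xi\le144\eta^2\tau^2(L^2\overline\Xi+\zeta^2)+24\eta^2\tau\sigma^2$. Since $144\eta^2\tau^2L^2\le1/4$ and $\sigma^2\le\tau\zeta^2$,
$$L^2\overline\Xi\le224L^2\eta^2\tau^2\zeta^2\le\epsilon/10 .$$

Mixing preserves the average model. Smoothness and $\eta\le1/L$ therefore give
$$\mathbb EF(\bar x^{(t+1)})\le\mathbb EF(\bar x^{(t)})-\frac\eta2\mathbb E\|\nabla F(\bar x^{(t)})\|^2+\frac{\eta L^2}2\Xi_t+\frac{L\eta^2\sigma^2}{2m}.$$
Summing over $t$, the left-hand side of (2) is at most
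$$\frac{2f_0}{\eta T}+2L^2\overline\Xi+\frac{L\eta\sigma^2}m\le\frac\epsilon2+\frac\epsilon5+\frac\epsilon{48}<\epsilon.\qquad∎$$

### H. Proof of Theorem VI.2

We use three one-dimensional instances. Put $a=\eta L$, and take $c$ sufficiently small throughout.

**The run must be long.** Let $F_i(x)=\mu x^2/2$ with $\mu=2\epsilon/f_0\le L$, without noise, and start where $F=f_0$. The squared gradient at time $t$ is $4\epsilon(1-\eta\mu)^{2t}$. The term $t=0$ in (2) forces $T\ge4$. If $\eta\mu T\le1/4$, every term is at least $2\epsilon$, which contradicts (2). Hence
$$aT\ge\frac{Lf_0}{8\epsilon}\ge2.\tag{8}$$

**The learning rate must be small.** Let $F_i(x)=Lx^2/2$, start at zero, and add independent Gaussian noise of variance $\sigma^2$. For $t\ge T/2$,
$$\mathbb E|F'(\bar x^{(t)})|^2=\frac{a^2\sigma^2}m\sum_{s<t}(1-a)^{2s}\ge\frac{a\sigma^2}{4m}.$$
If $a\ge1/4$, this follows from the term $s=0$. Otherwise, (8) gives $at\ge1$, so the sum is at least $(1-\exp(-2))/(2a)$. At least a third of the indices $t<T$ satisfy $t\ge T/2$. Thus (2) implies $a\le12m\epsilon/\sigma^2\le\sqrt\epsilon/\zeta$. With $H:=\sqrt\epsilon/(a\zeta)$, we obtain
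$$H\ge1,\qquad aH\le\frac1{264},\qquad\frac TH\ge\frac{R_\epsilon}8\ge88.\tag{9}$$

**Every cut must be used often.** Fix $\emptyset\ne S\subsetneq V$ and write $u=u_S$. Let $F_i(x)=Lx^2/2-\zeta\sqrt m\,u_ix$, without noise, and start at zero. Assumption 3 holds with equality. Let $z^t$ be the vector of local models divided by $\eta\zeta\sqrt m$. Then $z^t\perp\mathbf 1$ and
$$z^{t+1}=W^{(t)}\big((1-a)z^t+u\big),\qquad\frac1T\sum_{t<T}\mathbb E\|z^t\|^2\le H^2,$$
where the inequality is (2). In particular, $\|z^{t+1}\|\le\|z^t\|+1$.

Let $n=\lceil32H\rceil\le33H$ and $e_t=\|(I-W^{(t)})u\|$. Call $s\in\{0,\dots,T-n-1\}$ *good* if $\|z^s\|\le4H$ and $\|z^{s+n}\|\le4H$. For good $s$ and $s\le t<s+n$, we have $\|z^t\|+1\le2n$. By symmetry of $W^{(t)}$ and (9),
$$\langle u,z^{t+1}\rangle-\langle u,z^t\rangle\ge1-a\|z^t\|-e_t(\|z^t\|+1)\ge\frac34-2ne_t .$$
The left-hand sides sum to at most $8H\le n/4$ over the window. Hence $\sum_{t=s}^{s+n-1}e_t\ge1/4$ for every good $s$.

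By Markov's inequality, the expected number of $t<T$ with $\|z^t\|>4H$ is at most $T/16$. Each such $t$ excludes at most two values of $s$. By (9), $n\le3T/8$, so the expected number of good $s$ is at least $T-n-T/8\ge T/2$. Each iteration lies in at most $n$ windows. Therefore
$$\mathbb E\sum_te_t\ge\frac T{8n}\ge\frac T{264H}\ge\frac{R_\epsilon}{2112}.$$
This holds for every $S$, and Lemma III.2 completes the proof. ∎
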